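\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Best rational approximation of inverse moments]{Best rational approximation of inverse moments of binomial and Poisson distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Truncating the usual asymptotic expansions of an integer inverse moment gives rational functions of the parameter. We ask how accurate any rational function of degree $k$ can be. For the binomial distribution with fixed $p\le 3/4$, the least relative error attainable for all $n$ at once is $H(q)^{k+o(k)}$, where $q=1-p$ and $H(q)$ is an explicit deformation of Halphen's constant $1/9.28902\ldots$. For every $0<q<1$, the same number is the exact rate of best rational approximation of $q^n$ on the positive integers, which solves a discrete version of the ``1/9'' problem. Halphen's constant itself is the rate for integer inverse moments of the Poisson distribution.
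\end{abstract}

\maketitle

\section{Introduction}

An average over a sample of random size leads to inverse moments of that size. These moments seldom have a closed form, and a long line of work replaces them by expansions. It is natural to ask how much accuracy a formula of a given length can deliver, however it is found.

We consider the binomial and Poisson inverse moments
\begin{equation}
f_r(n)=\sum_{i=1}^n\binom ni\frac{p^iq^{n-i}}{i^r},\qquad
g_r(m)=\sum_{i=1}^\infty \e^{-m}\frac{m^i}{i!\,i^r},
\end{equation}
where $0<p<1$, $q=1-p$, and $r$ is always a positive integer. \v Znidari\v c~\cite{Znidaric} proved that, as $n\to\infty$,
\begin{equation}
f_r(n)\sim\frac{np}{(np+q)^{r+1}}\sum_{j\ge0}(-1)^j\binom{r+j}{r}\frac{\mu_j(n-1)}{(np+q)^j},
\label{eq:Z}
\end{equation}
where $\mu_j$ are the binomial central moments, and he gave a similar series for $g_r$. Let $\mathcal R_k$ be the set of quotients of complex polynomials of degree at most $k$. As a function of $n$, the sum of $k$ terms of \eqref{eq:Z} lies in $\mathcal R_{k+r}$. Changing the coefficients or the centre, or passing to a factorial series or a Pad\'e approximant, again produces rational functions. The limit to all such improvements is measured by
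\begin{equation}
\rho_k=\inf_{R\in\mathcal R_k}\ \sup_{n=1,2,\ldots}\left|\frac{R(n)}{f_r(n)}-1\right|,
\label{eq:rho}
\end{equation}
where $R$ may depend on $p$, $r$ and $k$ in any way. We prove that $\rho_k^{1/k}\to H(q)$ for $p\le3/4$, where $H=H(q)$ is the root in $(0,q)$ of
\begin{equation}
\sum_{l=1}^\infty\frac{(q^{-l}-q^l)H^l}{1-(-H)^l}=\frac{1-q}{2(1+q)}.
\label{eq:H}
\end{equation}
For a fair coin, $1/H\approx10.83$. The limit does not depend on $r$. It is set by a component of $f_r(n)$ of size roughly $q^n$, which an expansion in inverse powers of $n$ does not register.

Expansions of inverse moments go back at least to Stephan~\cite{Stephan}. Chao and Strawderman~\cite{Chao} found closed forms for shifted moments. For $f_1$, Marciniak and Weso\l owski~\cite{MW} gave a series in inverse powers and Rempa\l a~\cite{Rempala} one in inverse factorial powers. Jones and Zhigljavsky~\cite{JZ} treated the Poisson distribution. These last three series also have rational partial sums. Yu~\cite{Yu} studied central moment expansions in a more general setting. Audenaert~\cite{Audenaert} observed numerically that \eqref{eq:Z} and Rempa\l a's series fail in part of the parameter range, and proposed an expansion in Poisson inverse moments. His formula and Stephan's contain transcendental functions of $n$, so our lower bound does not apply to them.

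The closest earlier results belong to approximation theory. Cody, Meinardus and Varga~\cite{CMV} showed that the best rational approximants of $\e^{-x}$ on $[0,\infty)$ converge geometrically. The exact rate is Halphen's constant $H_1=1/9.28902\ldots$, the root in $(0,1)$ of
\begin{equation}
\sum_{l=1}^\infty\frac{lH^l}{1-(-H)^l}=\frac18.
\label{eq:H1}
\end{equation}
This was predicted by Magnus (see~\cite{MM}) and proved by Gonchar and Rakhmanov~\cite{GR}, building on a method of Stahl. Aptekarev~\cite{Aptekarev} obtained strong asymptotics. Stahl and Schmelzer~\cite{SS} and Schmelzer~\cite{Schmelzer} showed that the same rate holds for perturbed exponentials and for the $\varphi$-functions. Magnus and Meinguet~\cite{MM2} treated bounded intervals. All these results concern intervals. Iserles~\cite{Iserles} studied rational interpolation of the exponential at equidistant points, and Beckermann and Gryson~\cite{BG} studied Zolotarev's problem on discrete sets. To our knowledge, the rate of best approximation on the integers has not been determined before, even for $q^n$.

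That rate turns out to be strictly smaller than $H_1$, because an approximant can afford large errors between the integers. It may even have poles there, so the usual alternation argument gives no lower bound. We derive both bounds from one maximum principle for three subharmonic functions. Several ingredients are borrowed. Interpolation with free poles and the use of elliptic functions come from~\cite{GR,MM}. Equilibrium densities constrained by a lattice were introduced by Rakhmanov~\cite{Rakhmanov}. Turning a linear relation between analytic functions into inequalities between subharmonic limits is a device of Eremenko and Sodin~\cite{ES}.

Section~\ref{sec:bin} treats the binomial distribution with $p\le3/4$. Section~\ref{sec:poi} obtains the rate $H_1$ for the Poisson distribution as a limiting case. Section~\ref{sec:gen} gives the exact rate for $q^n$ and for a shifted inverse moment, for all $p$. For $f_r$ with $p>3/4$ it gives geometric upper and lower bounds, which do not match.

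\section{Best Approximation for Binomial Distribution}
\label{sec:bin}

Put $h=\log(1/q)$. We start from the formula
$f_r(n)=\frac{np}{r!}\int_0^\infty y^r\e^{-y}(q+p\e^{-y})^{n-1}\dd y$
of~\cite{Znidaric}, which is checked by expanding the power. The substitution $\e^{-t}=q+p\e^{-y}$ gives
\begin{equation}
f_r(n)=nI(n),\qquad I(x)=\frac1{r!}\int_0^h\kappa(t)^r\e^{-xt}\dd t,\qquad \kappa(t)=\log\frac{p}{\e^{-t}-q}.
\label{eq:I}
\end{equation}
Let $\mathcal A_q$ be the class of entire functions $f$, real on $\R$, that can be written as
\begin{equation}
f(x)=v(x)+q^xu(x),\qquad x\in\C\setminus[0,\infty),
\label{eq:split}
\end{equation}
with $u,v$ holomorphic there, in such a way that as $x\to\infty$:
\begin{itemize}
\item $f(x)\to0$ in the sector $|\arg x|\le\pi/4$;
\item $v(x)\to0$ and $\log|u(x)|=O(\log|x|)$ in every sector $\eta\le\arg x\le2\pi-\eta$ with $\eta>0$.
\end{itemize}

\begin{lemma}\label{lem:class}
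Let $\kappa$ be as in \eqref{eq:I}, or let $\kappa(t)=\log\frac h{h-t}$. Define $I$ by the integral in \eqref{eq:I} and put $\alpha=\kappa'(0)>0$. Then
\[
xI(x)\qquad\text{and}\qquad \tilde f(x)=(x+1)^{r+1}I(x)-\alpha^r
\]
belong to $\mathcal A_q$, and $\tilde f+\alpha^r$ has a positive lower bound on $[0,\infty)$.
\end{lemma}

\begin{proof}
The function $I$ is entire and positive on $\R$. Watson's lemma gives $I(x)\sim\alpha^rx^{-r-1}$ for $|\arg x|\le\pi/4$. In both cases $\kappa$ is holomorphic for $\Re t<h$, and in each sector $|\arg\tau|\le\theta_0<\pi/2$ we have
\[
\kappa(-\tau)=-\alpha\tau+O(|\tau|^2),\qquad \kappa(h-\tau)=-\log\tau+O(1+|\tau|).
\]
For $|\theta|<\pi/2$ and $\Re(x\e^{i\theta})<0$ put
\[
v_0(x)=-\frac1{r!}\int_0^{\infty\e^{i\theta}}\!\kappa(-\tau)^r\e^{x\tau}\dd\tau,\qquad
u_0(x)=\frac1{r!}\int_0^{\infty\e^{i\theta}}\!\kappa(h-\tau)^r\e^{x\tau}\dd\tau.
\]
Rotating the ray shows that these formulas define holomorphic functions on $\C\setminus[0,\infty)$. The identity $I=v_0+q^xu_0$ holds for $x<0$, by taking $\theta=0$, and hence throughout this domain.

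A sector $\eta\le\arg x\le2\pi-\eta$ is covered by finitely many sectors, on each of which a single $\theta$ gives $\Re(x\e^{i\theta})\le-C|x|$ with $C>0$. Rescaling $\tau$ by $|x|$ there yields, uniformly,
\[
v_0(x)\sim\alpha^rx^{-r-1},\qquad u_0(x)\sim-\frac{(\log|x|)^r}{r!\,x}.
\]
All the assertions follow.
\end{proof}

\begin{lemma}\label{lem:H}
Equation \eqref{eq:H} has exactly one root $H(q)$ in $(0,q)$. This root increases strictly with $q$ and tends to $H_1$ as $q\to1$. If $q\ge1/4$, then $H(q)<q^2$.
\end{lemma}

\begin{proof}
The equation reads
\[
\sum_{l\ge1}\frac{\sinh lh}{\tanh(h/2)}\,\frac{H^l}{1-(-H)^l}=\frac14.
\]
Its left side increases from $0$ to $\infty$ on $0<H<q$. The first factor in each term increases strictly with $h$ and tends to $2l$ as $h\to0$. This proves the first two statements.

For $q\ge1/3$ we have $H(q)<H_1<1/9\le q^2$. For $1/4\le q\le1/3$, put $H=q^2$ in \eqref{eq:H}. The $l$-th term becomes $q^l$ for even $l$ and $q^l(1-q^{2l})/(1+q^{2l})$ for odd $l$. These terms increase with $q$ in this range, while the right side decreases. At $q=1/4$ the first four terms have sum greater than $0.302$, and the right side is $0.3$. Hence $H(q)<q^2$.
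\end{proof}

From now on $H=H(q)$ and $L=\log(1/H)$, so that $L>h$. The next Lemma constructs the functions that describe a nearly best approximant of degree $k$ in the variable $z=n/k$. The function $\sigma$ will be the density of its interpolation points.

\begin{lemma}\label{lem:geo}
There exist $a>0$, real numbers $c<d$ with $c<a$, a point $b$ with $\Im b>0$, and continuous functions $\sigma:[0,\infty)\to(0,1]$ and $W:\C\to[0,\infty)$, with $W(\bar z)=W(z)$, that have the following properties.
\begin{enumerate}
\item $\sigma=1$ on $[0,a]$, $\sigma<1$ on $(a,\infty)$, $\sigma(t)=O(t^{-3/2})$, and $\int_0^\infty\sigma=2$.
\item The zero set of $W$ is $\gamma_1\cup\gamma_2\cup\gamma_3$. Each $\gamma_j$ consists of a simple arc running from $b$ through the upper half-plane, together with its mirror image. The three arcs meet only at $b$, and they end at $\infty$, $d$ and $c$ respectively. The zero set thus divides the plane into three domains
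\[
D_1\supset(c,d),\qquad D_2\supset(-\infty,c),\qquad D_3\supset(d,\infty).
\]
\item Put $U_j=-W$ on $D_j$ and $U_j=W$ elsewhere, and let
\[
V(z)=\int_0^\infty\log|z-t|\,\sigma(t)\,\dd t.
\]
Then $U_j$ is harmonic off $\gamma_j\cup\R$, and $V-U_1$ is harmonic off $\gamma_1$.
\item The function $\ell(x)=hx-U_1(x)$ is nondecreasing on $\R$. It satisfies $\ell(0)=L-2h$ and $\ell=L$ on $[a,\infty)$. In particular, $c<0<d$ if $H<q^2$.
\item $U_3(z)=-U_2(z)=L-h\Re z+o(1)$ as $z\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: an elliptic function.} Let $\nu=-H$ and
\[
\Theta(t)=\prod_{j\ge0}(1+\nu^jt)(1+\nu^{j+1}/t),\qquad \Phi(t)=\frac{\Theta(t/q)}{\Theta(qt)}.
\]
From $\Theta(\nu t)=\Theta(1/t)=\Theta(t)/t$ we obtain $\Phi(\nu t)=q^2\Phi(t)$ and $\Phi(\nu/t)=1/\Phi(t)$, and also $\Phi(t)=1$ when $t^2=\nu$. Since $\Phi$ is real on the real axis, it follows that $|\Phi|=1/q$ on $|t|=1$ and $|\Phi|=q$ on $|t|=H$. In the annulus $H\le|t|\le1$ its only zero is $-q$ and its only pole is $H/q$. Both are simple.

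For $H<|t|<1/H$, expansion in geometric series gives
\[
\frac{t\Theta'(t)}{\Theta(t)}=\frac t{1+t}-\sum_{l\ge1}\frac{H^l(t^l-t^{-l})}{1-(-H)^l}.
\]
Thus equation \eqref{eq:H} says precisely that $\Phi'(1)=0$.

Let $\Omega$ be the rectangle $|\Re\xi|<L$, $|\Im\xi|<\pi$, and put $\xi_1=L+i\pi$. The map $t=\e^{(\xi-\xi_1)/2}$ sends $\Omega$ onto the lower half of the annulus, and $\xi\mapsto-\xi$ corresponds to $t\mapsto\nu/t$. Hence $w(\xi)=\log\Phi(t)$, with $w(0)=0$, is holomorphic and odd in $\Omega$. Its derivative extends to an even elliptic function of order two with periods $2L\pm2\pi i$. This derivative vanishes at the half-period $\xi_1$, so that zero is double. Define
\[
z(\xi)=1/w'(\xi).
\]
The function $z$ is real on $\partial\Omega$, because $\arg\Phi$ is locally constant on the horizontal sides and $|\Phi|$ is constant on the vertical sides. Its only poles in $\overline\Omega$ are the double poles $\pm\xi_1$.

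Let $\mathcal P$ be the path from $\xi_1$ along the top side and then down the left side to $-\xi_1$. It leaves one double pole horizontally and reaches the other vertically, so $z$ takes every real value on it. Now $z(\xi)=z(\xi')$ only if $\xi'\equiv\pm\xi$ modulo periods, and the only distinct congruent points of $\overline\Omega$ are opposite corners. Therefore $z$ maps $\mathcal P$, without its ends, bijectively onto $\R$, and takes no real value in $\Omega$.

The pole of $\Phi$ corresponds to $\xi_0=2h-L+i\pi$, and near this point $z\sim-(\xi-\xi_0)$. So $z$ increases along $\mathcal P$, and $\Im z>0$ in $\Omega$. Being proper, $z$ maps $\Omega$ onto the upper half-plane. It identifies only $\xi$ with $-\xi$, and its only critical point in $\Omega$ is a simple one at $0$. Put $b=z(0)$ and $a=z(-L+i\pi)>0$.

\emph{Step 2: boundary values.} We follow $w$ along $\mathcal P$, using $\dd w=\dd\xi/z$. Its real part rises from $h$ to $+\infty$ while $z<0$, falls strictly to $-h$ while $0<z<a$, and equals $-h$ for $z\ge a$. Its imaginary part equals a constant $\beta$ for $z<0$. It equals $\beta+\pi$ for $0<z\le a$, since $w+\log z$ is regular at $\xi_0$, and it decreases strictly for $z>a$.

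On this last piece $t$ runs clockwise over half of the circle $|t|=H$. All factors in the products defining $\Phi$ then have the form $1+\zeta$ with $|\zeta|<1$, except for the factor $1+\nu/(qt)$ in the denominator. All are real at both ends, so $\arg\Phi$ changes by $-\pi$. Thus $\Im w(-\xi_1)=\beta=\Im w(\xi_1)$, and oddness forces $\beta=0$.

Put $\sigma(z)=\Im w/\pi$ on the part of $\mathcal P$ where $z>0$, and $\sigma(0)=1$. Near $-\xi_1$ we have
\begin{equation}
w=-h+O(|z|^{-3/2}).
\label{eq:corner}
\end{equation}
Integration by parts, with the last integral taken down the left side, gives
\[
\int_0^\infty\sigma(x)\,\dd x=-\int_a^\infty x\,\dd\sigma(x)=-\frac1\pi\Im\int\dd\xi=2.
\]
This proves (1).

Along $\mathcal P$ the value $w$ moves from $h$ to $-h$ in the closed upper half-plane and avoids $0$. By oddness and the argument principle, with small indentations at $\pm\xi_0$, the only zero of $w$ in $\Omega$ is a simple zero at $0$.

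\emph{Step 3: the zero set.} Put $\psi=wz-\xi$ and $U=\Re\psi$. Then $\psi'=wz'$ has a double zero at $0$ and no other zero in $\Omega$. The function $U$ is odd and continuous on $\overline\Omega\setminus\{\pm\xi_1\}$.

On $\mathcal P$ we have $\dd U/\dd z=\Re w$. So $U$ rises strictly from $-\infty$ and then falls strictly to $-\infty$, and has at most two zeros there. Near $-\xi_1$ we use $z$ as a coordinate. By \eqref{eq:corner},
\begin{equation}
U=L-h\Re z+o(1),\qquad \frac{\partial U}{\partial\Re z}=\Re w<0.
\label{eq:Uinf}
\end{equation}
The zero set of $U$ near this corner is therefore a single curve ending at the corner. The same holds at $\xi_1$.

Six arcs of the zero set issue from $0$. Away from $0$ the zero set is smooth and $\Im\psi$ is strictly monotone along it. Hence these arcs neither meet nor return to $0$, and they leave every compact subset of $\Omega$. Each has a connected cluster set, so it converges to one of $\pm\xi_1$ or to one of the at most four boundary zeros of $U$. Two arcs cannot end at the same point $\pm\xi_1$. Nor can they end at the same boundary zero, since $U$ would then vanish on the domain between them. Consequently $U$ has exactly two zeros on $\mathcal P$, say at $z=c$ and $z=d$ with $c<d$, and each of the six points receives one arc. Since $U$ increases at $c$, we have $c<a$.

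Any further component of the zero set would be a closed curve or would have both ends at boundary zeros. Alone or together with two of the arcs, it would bound a domain on which $U$ vanishes, which is impossible. So the six arcs cut $\Omega$ into six sectors in which the sign of $U$ alternates.

Define $W(z(\xi))=|U(\xi)|$ and extend $W$ by reflection. Opposite sectors have the same image under $z$, which gives (2). A negative sector together with its two neighbours is mapped conformally onto the upper half-plane minus one $\gamma_j$, and $U$ becomes $U_j$. This gives the first part of (3), and \eqref{eq:Uinf} gives (5).

On the three sectors along $\mathcal P$ the signs are $-,+,-$, so $U$ becomes $-U_1$. Thus $\ell'=h+\Re w\ge0$. We also have $\ell(0)=-\Re\xi_0=L-2h$, and $U=L-hz$ on the left side. This proves (4).

Finally, just above $\R$ the function $V-U_1$ is the real part of a holomorphic function of $z$ with derivative $w+\int\sigma(t)(z-t)^{-1}\dd t$. By the definition of $\sigma$, the imaginary part of this derivative tends to $0$ on $\R\setminus\{0\}$. By reflection, $V-U_1$ is harmonic across $\R\setminus\{0\}$. It is continuous at $0$, so it is harmonic there too.
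\end{proof}

Call $f$ \emph{admissible} in either of two cases:
\begin{itemize}
\item $f\in\mathcal A_q$ and $H(q)<q^2$. Here we put $\Delta=\C\setminus[0,\infty)$.
\item $f(x)=q^x$, with any $0<q<1$. Here we put $u=1$, $v=0$ and $\Delta=\C$.
\end{itemize}
In both cases \eqref{eq:split} holds on $\Delta$, and $\overline{D_2}\subset\Delta$ by Lemma~\ref{lem:geo}(4). Define the continuous functions
\[
\lambda_j=\tfrac12(V+U_j-h\Re z),\qquad j=1,2,3,
\]
and the connected open sets
\[
G_1=\C\setminus\gamma_1,\qquad G_2=\Delta\setminus(\gamma_2\cup[d,\infty)),\qquad G_3=\C\setminus(\gamma_3\cup[0,c]),
\]
where $[0,c]$ is empty if $c<0$. We record three properties.

(a) Outside $D_j$, the function $\lambda_j$ equals $\max(\lambda_1,\lambda_2,\lambda_3)$. In $D_j$ it is strictly smaller than the other two.

(b) The functions $\lambda_1-V$, $\lambda_2$, $\lambda_3$ are harmonic in $G_1$, $G_2$, $G_3$ respectively. This follows from Lemma~\ref{lem:geo}(3), because $U_2=-U_1$ near $(-\infty,d)$, $U_3=-U_1$ near $(c,\infty)$, and $\lambda_3=\lambda_1$ in $D_2$. In particular, the Riesz measure of $\lambda_1$ in $G_1$ is $\sigma(t)\dd t$.

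(c) There is a constant $C$ such that
\[
\lambda_2\ge\log^+|z|-C,\qquad \lambda_3\ge\log^+|z|-h\Re z-C,
\]
and $\lambda_1$ satisfies both bounds. Indeed,
\[
V(z)-2\log|z|\ge\int_0^\infty\log\bigl|1-t/|z|\bigr|\,\sigma(t)\,\dd t\ge-O(|z|^{-1/2})
\]
by Lemma~\ref{lem:geo}(1). It remains to use Lemma~\ref{lem:geo}(5), property (a), and the boundedness of $D_1$.

We need the following compactness theorem~\cite[Theorem 4.1.9]{Hormander}. A sequence of subharmonic functions on a domain that is locally uniformly bounded above has a subsequence $y^{(k)}$ that either tends locally uniformly to $y\equiv-\infty$ or converges in $L^1_{\rm loc}$ to a subharmonic function $y$. For compact $K$ and continuous $\phi$,
\begin{equation}
\limsup_k\ \sup_K\,(y^{(k)}-\phi)\le\sup_K\,(y-\phi).
\label{eq:hartogs}
\end{equation}
Under $L^1_{\rm loc}$ convergence the Riesz measures converge weakly. We count the constant $-\infty$ as subharmonic. Recall also that an inequality between subharmonic functions holds everywhere if it holds almost everywhere.

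Let $f$ be admissible. For $k$ in an infinite sequence, let $P=P_k$ and $Q=Q_k$ be polynomials of degree at most $k$, normalized by $\max_{|z|\le1}\max(|P|,|Q|)=1$. Then $|P|,|Q|\le\max(1,|z|)^k$. Put
\begin{equation}
Y_1=Q(z)f(kz)-P(z),\qquad Y_2=Q(z)v(kz)-P(z),\qquad Y_3=Q(z)q^{kz}.
\label{eq:Y}
\end{equation}
The function $f$ is of exponential type. So along a subsequence $k^{-1}\log|Y_j|$ has a subharmonic limit $y_j$, on $\C$ for $j=1,3$ and on $\Delta$ for $j=2$. On $\Delta$ we have $Y_1=Y_2+u(kz)Y_3$, and $k^{-1}\log|u(kz)|\to0$ locally uniformly. Hence
\begin{equation}
y_i\le\max(y_j,y_l)\quad\text{on }\Delta,\qquad \{i,j,l\}=\{1,2,3\}.
\label{eq:three}
\end{equation}
Also $y_2\le\log^+|z|$ and $y_3\le\log^+|z|-h\Re z$. Set
\[
s_j=y_j-\lambda_j,\qquad M=\max_j\ \sup s_j.
\]
Then $M<\infty$ by (c). The normalization prevents $y_1$ and $y_3$ from both being identically $-\infty$, so $M$ is finite. By (b), $s_2$ and $s_3$ are subharmonic in $G_2$ and $G_3$, and $s_1$ is subharmonic in $G_1\setminus[0,\infty)$. The next Lemma shows that one further condition, on the positive axis, determines all three limits.

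\begin{lemma}\label{lem:max}
Suppose that $\max(s_1,M')$ is subharmonic in $G_1$ for some real $M'<M$. Then $s_j\equiv M$ in $G_j$ for $j=1,2,3$.
\end{lemma}

\begin{proof}
Let $s=\max(s_1,s_2,s_3)$, with $s_2$ omitted outside $\Delta$. By (a) and \eqref{eq:three}, $s_i\le\max(s_j,s_l)$ on $\Delta\setminus D_i$. For $z\ne b,\bar b$ there are three cases:
\begin{itemize}
\item if $z\notin\overline{D_2}$, then $s=\max(s_1,s_3)$ and $z\in G_1\cap G_3$;
\item if $z\in\gamma_1$, then $s=\max(s_2,s_3)$ and $z\in G_2\cap G_3$;
\item if $z\in\overline{D_2}\setminus\gamma_1$, then $s=\max(s_1,s_2)$ and $z\in G_1\cap G_2$.
\end{itemize}
So there is always an index $j$ with $z\in G_j$ and $s(z)=s_j(z)$. The first case and the inclusion $\overline{D_2}\subset\Delta$ also show that $s$ is upper semicontinuous on $\C$.

We claim that $s=M$ at some point other than $b,\bar b$. Suppose not. Take an open disc $B$ with centre $z_0$ whose closure avoids $b,\bar b$. Then $\max_{\overline B}s<M$. Outside $B$ the function
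\[
\Psi(z)=\log\frac{|z-b|\,|z-\bar b|}{|z-z_0|^3}+\frac1{|z-z_0|^2}
\]
is bounded above, tends to $-\infty$ at $b$, $\bar b$ and $\infty$, and has positive Laplacian elsewhere.

Removing $b,\bar b$ does not change the supremum of $s$, because the $y_j$ are subharmonic and the $\lambda_j$ continuous near these points. Hence $\sup_{\C\setminus B}(s+\varepsilon\Psi)\to M$ as $\varepsilon\downarrow0$. For small $\varepsilon$ this supremum is attained at a point $z_*\notin\overline B\cup\{b,\bar b\}$ with $s(z_*)>M'$. Choose $j$ with $z_*\in G_j$ and $s_j(z_*)=s(z_*)$. Then $\max(s_j,M')+\varepsilon\Psi$ has a local maximum at $z_*$, although it satisfies the strict sub-mean inequality there. This proves the claim.

By the maximum principle, $s_j\equiv M$ in $G_j$ for some $j$. Let $i,l$ be the other two indices, in either order. At a nonreal point of $D_l$ we have
\[
y_l\le M+\lambda_l<M+\lambda_j=y_j.
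\]
So \eqref{eq:three} gives $y_i\ge y_j=M+\lambda_i$ at that point. The point lies in $G_i$, and therefore $s_i\equiv M$ in $G_i$.
\end{proof}

We can now prove the lower bound. Write
\[
E_k(f)=\inf_{R\in\mathcal R_k}\ \sup_{n=1,2,\ldots}|f(n)-R(n)|.
\]

\begin{lemma}\label{lem:lower}
If $f$ is admissible, then $\liminf_{k\to\infty}E_k(f)^{1/k}\ge H(q)$.
\end{lemma}

\begin{proof}
Otherwise there are $\eta>0$ and, for infinitely many $k$, functions $R_k\in\mathcal R_k$ with
\[
|f(n)-R_k(n)|\le\e^{-k(L+4\eta)}\qquad(n\ge1).
\]
Write $R_k(kz)=P(z)/Q(z)$, normalize, and pass to limits as above. For $n\ge1$,
\begin{equation}
|Y_1(n/k)|\le|Y_3(n/k)|\,\e^{hn-k(L+4\eta)}.
\label{eq:lattice}
\end{equation}
On the real axis, $\lambda_3-\lambda_1+hx$ equals $\ell(x)$ for $x\ge c$, and equals $hx\le hc=\ell(c)$ for $x\le c$. In both cases it is at most $L$.

Fix $x_0\ge0$ and put $\beta=M+\lambda_1(x_0)-2\eta$. Choose a disc $B\subset G_1$ with centre $x_0$ and radius $\delta<\eta/4$, so small that on $\overline B$
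\[
\lambda_1\ge\lambda_1(x_0)-\eta,\qquad \lambda_3+h\Re z<\lambda_1(x_0)+L+\eta.
\]
Since $y_3\le M+\lambda_3$, inequalities \eqref{eq:hartogs} and \eqref{eq:lattice} give, for large $k$, the bound $|Y_1|\le\e^{k(\beta-\eta)}$ at all points $n/k\in B$ with $n\ge1$. Suppose there are $N+1$ such points, and let $\Pi$ be the Lagrange polynomial interpolating $Y_1$ at them. On $B$,
\[
|\Pi|\le\e^{k(\beta-\eta)}\sum_{j=0}^N\frac{(2\delta k)^N}{j!\,(N-j)!}
=\e^{k(\beta-\eta)}\frac{(4\delta k)^N}{N!}\le\e^{k\beta}.
\]
Let $\tilde y$ be a subsequential limit of $k^{-1}\log|Y_1-\Pi|$ in $B$. Then $\max(\tilde y,\beta)=\max(y_1,\beta)$. As $\beta-\lambda_1\le M-\eta$ in $B$, we obtain
\begin{equation}
\max(s_1,M-\eta)=\max(\tilde y-\lambda_1,M-\eta)\quad\text{in }B.
\label{eq:trunc}
\end{equation}

The function $Y_1-\Pi$ vanishes at every point $n/k\in B$ with $n\ge1$. So either $\tilde y\equiv-\infty$, or the Riesz measure of $\tilde y$ dominates Lebesgue measure on $B\cap[0,\infty)$. The Riesz measure of $\lambda_1$ is $\sigma(t)\dd t$, and $\sigma\le1$. Hence $\tilde y-\lambda_1$ is subharmonic in $B$.

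Since $x_0\ge0$ was arbitrary, \eqref{eq:trunc} shows that Lemma~\ref{lem:max} applies with $M'=M-\eta$. Thus $s_1\equiv M$ in $G_1$. Now take $x_0>a$. By \eqref{eq:trunc}, $\tilde y=\lambda_1+M$ in $B$, so the Riesz measure of $\tilde y$ is $\sigma(t)\dd t$. This does not dominate Lebesgue measure, because $\sigma<1$ near $x_0$. We have reached a contradiction.
\end{proof}

For the upper bound we first observe that an exceptional integer costs only one degree.

\begin{lemma}\label{lem:repair}
Let $f$ be bounded on the positive integers, and let $R\in\mathcal R_k$ satisfy $|f-R|\le\varepsilon$ at all but $N$ of them. Then $E_{k+N}(f)\le\varepsilon$. If $f$ and $R$ are real, real approximants suffice.
\end{lemma}

\begin{proof}
The function $R$ is finite at $\infty$. A small real shift of its argument therefore changes its values at the good integers uniformly little, and it moves all poles off the integers. Adding $C\theta/(x-n+\theta)$ then changes the value at $n$ by $C$, and the values at all other integers by $O(\theta)$. Do this for each exceptional $n$, with $\theta$ arbitrarily small.
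\end{proof}

\begin{lemma}\label{lem:upper}
If $f$ is admissible, then $\limsup_{k\to\infty}E_k(f)^{1/k}\le H(q)$. If moreover $H(q)<q^2$, then
\begin{equation}
\limsup_{k\to\infty}\Bigl(\inf_{R\in\mathcal R_k}\ \sup_{x\in[0,\infty)}|f(x)-R(x)|\Bigr)^{1/k}\le\frac{H(q)}{q^2}.
\label{eq:cont}
\end{equation}
Both bounds hold with real approximants.
\end{lemma}

\begin{proof}
Put $x_0=a$ for the first statement and $x_0=0$ for the second. In both cases $x_0>c$, and $\Lambda=\ell(x_0)$ equals $L$ and $L-2h$ respectively.

\emph{Step 1: interpolation.} For $k\ge2$ and $1\le j\le2k-1$, define $t_j$ by $\int_0^{t_j}\sigma=j/k$, and let $n_j=\lceil kt_j\rceil$. These integers are distinct because $\sigma\le1$, and $n_j=j$ for $j\le ak$. By linear algebra there are real polynomials $P,Q$ of degree at most $k$, not both zero, with $Y_1(n_j/k)=0$ for all $j$. Here $Q\not\equiv0$, since $2k-1>k$. Normalize them and put $R=P/Q$.

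It suffices to prove the bounds along a subsequence of an arbitrary sequence of $k$, so we may assume that the limits $y_j$ exist. The prescribed zeros show that $y_1\equiv-\infty$ or that the Riesz measure of $y_1$ dominates $\sigma(t)\dd t$. Hence $s_1$ is subharmonic in $G_1$, and Lemma~\ref{lem:max} gives
\begin{equation}
k^{-1}\log|Q|\to\chi:=M+\lambda_3+h\Re z\quad\text{in }L^1_{\rm loc}(G_3).
\label{eq:Q}
\end{equation}

\emph{Step 2: a contour on which the error is small.} Put $\phi_j=\lambda_j-\lambda_3-h\Re z$ for $j=1,2$. On $[x_0,\infty)$ we have $\phi_1=-\ell\le-\Lambda$. By Lemma~\ref{lem:geo}(5), $\phi_2\to-L$ at infinity, and all large $z$ with $|\arg z|\le\pi/4$ lie in $D_3$, where $\phi_1=\phi_2$.

Fix $\varepsilon>0$. Choose $T>x_0+3+2L/h$ so large that the region $|z|\ge T-1$ lies in $G_3$, that $\phi_2<-L+\varepsilon$ there, and that its part with $|\arg z|\le\pi/4$ lies in $D_3$. Define the $1$-Lipschitz function
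\[
\omega(z)=\min\bigl(\operatorname{dist}(z,[x_0,\infty)),\ T-|z|\bigr).
\]
Choose $0<\delta<1$ so small that the compact set $S=\{0\le\omega\le\delta\}$ lies in $G_3$, and that $\phi_1<-\Lambda+\varepsilon$ within distance $\delta$ of $[x_0,T]$.

Let $\mathcal O$ be a neighbourhood of $S$ with compact closure in $G_3$. Since $\chi$ is harmonic in $G_3$, \eqref{eq:Q} shows that $Q$ has only $N=o(k)$ zeros $\zeta_i$ in $\mathcal O$. Let $Q_1=\prod(z-\zeta_i)$. Then $k^{-1}\log|Q_1|\to0$ in $L^1(\mathcal O)$, so the harmonic functions $k^{-1}\log|Q/Q_1|$ tend to $\chi$ uniformly on $S$. By Chebyshev's bound for monic polynomials there is $\tau\in[\delta/2,\delta]$, depending on $k$, with
\[
\prod_i|\tau-\omega(\zeta_i)|\ge(\delta/8)^N.
\]
Let $K=\{\omega>\tau\}$, a disc with a narrow notch along the positive axis. On $\partial K$ we have $|Q_1|\ge(\delta/8)^N$, and hence $|Q|\ge\e^{k(\chi-\varepsilon)}$ for large $k$.

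Let $A\subset\partial K$ be the arc $|z|=T-\tau$, $|\arg z|\ge\pi/4$. Put $F(z)=v(kz)$ on $A$ and $F(z)=f(kz)$ on the rest of $\partial K$. Then $F-R$ equals $Y_2/Q$ and $Y_1/Q$ respectively. Using \eqref{eq:hartogs} and $y_j\le M+\lambda_j$, we obtain for large $k$
\begin{equation}
|F-R|\le\e^{-k(\Lambda-3\varepsilon)}\quad\text{on }\partial K.
\label{eq:contour}
\end{equation}

\emph{Step 3: removal of unwanted poles.} Let $R_0$ be the sum of the principal parts of $R$ at its poles in $K$. It is real and lies in $\mathcal R_k$. Let $\Gamma$ be the contour that comes from infinity along $\arg z=\pi/4$, follows $A$ counterclockwise, and returns along $\arg z=-\pi/4$. Apply Cauchy's theorem to $f$ on one side of $\Gamma$ and to $v$ on the other. For $x\ge0$ this gives
\[
f(kx)=\frac1{2\pi i}\int_\Gamma\frac{q^{kz}u(kz)}{z-x}\,\dd z.
\]
Combining this with the residue theorem on $\partial K$, we find
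\begin{multline}
f(kx)-R_0(x)=\mathbf 1_K(x)\bigl(f(kx)-R(x)\bigr)\\
-\frac1{2\pi i}\oint_{\partial K}\frac{F(z)-R(z)}{z-x}\,\dd z
+\frac1{2\pi i}\int_{\Gamma\setminus A}\frac{q^{kz}u(kz)}{z-x}\,\dd z.
\label{eq:cauchy}
\end{multline}
This holds for every $x\ge0$ that is neither on $\partial K$ nor a pole of $R_0$, the first term being absent if $x\notin K$. The last integral is $O(\e^{-kL})$ uniformly in $x$, because $h(T-1)/\sqrt2>L$.

A point $x\ge x_0$ lies outside $K$, at distance at least $\delta/2$ from it. By \eqref{eq:contour} and \eqref{eq:cauchy}, the error at such a point is $O(\e^{-k(\Lambda-3\varepsilon)})$. For $x_0=0$ this proves \eqref{eq:cont}.

For $x_0=a$ it remains to consider the points $x=n/k<a$, all of which are interpolation nodes. Since $\omega(x)=a-x$, at most two of them lie within distance less than $1/k$ of $\partial K$. Suppose $Q$ vanishes at $N'$ of the nodes. Then so does $P$, and hence $R_0\in\mathcal R_{k-N'}$. At all the remaining points the first term of \eqref{eq:cauchy} vanishes, and the error is $O(k\e^{-k(L-3\varepsilon)})$. Lemma~\ref{lem:repair} now gives $E_{k+2}(f)=O(k\e^{-k(L-3\varepsilon)})$. Since $\varepsilon$ was arbitrary, the proof is complete.
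\end{proof}

The two bounds combine to give the main result.

\begin{theorem}\label{thm:bin}
Let $r$ be a positive integer and let $0<p\le3/4$, or more generally let $H(q)<q^2$. Then the least relative error \eqref{eq:rho} satisfies
\[
\lim_{k\to\infty}\rho_k^{1/k}=H(q).
\]
The limit is unchanged if absolute error replaces relative error, if $R$ is required to be real, or if the supremum is restricted to $n\ge n_0$ for a fixed $n_0$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:class} and~\ref{lem:H}, both $xI(x)$ and $\tilde f$ are admissible. Since $f_r(n)=nI(n)$, Lemmas~\ref{lem:lower} and~\ref{lem:repair} give the lower bound for the absolute error on $n\ge n_0$. As $0<f_r\le1$, this is the smallest of the errors in the statement.

Conversely, Lemma~\ref{lem:upper} provides real $\tilde R\in\mathcal R_k$ with $|\tilde f(n)-\tilde R(n)|\le H^{k+o(k)}$ for all $n\ge1$. The function
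\begin{equation}
R(x)=\frac{x}{(x+1)^{r+1}}\bigl(\alpha^r+\tilde R(x)\bigr)
\label{eq:R}
\end{equation}
lies in $\mathcal R_{k+r+1}$. Its relative error is $|\tilde R-\tilde f|/(\tilde f+\alpha^r)$, which is at most $H^{k+o(k)}$ by the last assertion of Lemma~\ref{lem:class}.
\end{proof}

\begin{corollary}
Let $r$ be a positive integer and $0<p\le3/4$. The least degree of a rational function that gives $f_r(n)$ with relative error at most $\varepsilon$ for all $n\ge1$ is
\[
(1+o(1))\,\frac{\log(1/\varepsilon)}{\log(1/H(q))},\qquad \varepsilon\to0.
\]
\end{corollary}

For numerical work another form of \eqref{eq:H} is convenient. The condition $\Phi'(1)=0$ is equivalent to $q\Theta'(q)/\Theta(q)=1/2$. By Jacobi's triple product it becomes
\[
\sum_{j\ge0}(2j+1)\,(q^{-j}+q^{-j+1}+\cdots+q^j)\,(-H)^{j(j+1)/2}=0.
\]
A few terms of this series give the following rounded values.
\[
\begin{array}{c|ccccc}
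p&\to0&0.1&0.25&0.5&0.75\\ \hline
1/H(q)&9.29&9.32&9.55&10.83&16.16
\end{array}
\]

\section{Best Approximation for Poisson Distribution}
\label{sec:poi}

The Poisson parameter is continuous, so the gain from the lattice disappears. The resulting constant is the one that~\cite{GR,SS,Schmelzer} lead one to expect. It follows from the preceding Lemmas by letting the mesh tend to zero.

\begin{theorem}\label{thm:poi}
For every positive integer $r$,
\[
\lim_{k\to\infty}\Bigl(\inf_{R\in\mathcal R_k}\ \sup_{m>0}\Bigl|\frac{R(m)}{g_r(m)}-1\Bigr|\Bigr)^{1/k}=H_1=\frac1{9.28902\ldots}.
\]
The same holds for the absolute error.
\end{theorem}

\begin{proof}
Take any $q\in[1/4,1)$ and $h=\log(1/q)$. Termwise integration shows that
\[
g_r(m)=\frac m{r!}\int_0^\infty y^r\e^{-y}\e^{-m(1-\e^{-y})}\dd y.
\]
The substitution $t=h(1-\e^{-y})$ gives $g_r(hx)=xI(x)$, with $\kappa(t)=\log\frac h{h-t}$. By Lemmas~\ref{lem:class} and~\ref{lem:H}, this function and the corresponding $\tilde f$ are admissible.

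Lemma~\ref{lem:lower} shows that the absolute error is at least $H(q)^{k+o(k)}$, already on the points $m=h,2h,\ldots$. The relative error is no smaller, since $0<g_r\le1$. On the other hand, \eqref{eq:cont} applied to $\tilde f$, together with \eqref{eq:R}, gives relative error at most $(H(q)/q^2)^{k+o(k)}$ for all $m>0$. Now let $q\to1$ and use Lemma~\ref{lem:H}.
\end{proof}

\section{General values of $p$}
\label{sec:gen}

In the proof of Theorem~\ref{thm:bin}, the restriction on $p$ served only to keep the cut of $u$ and $v$ away from $\overline{D_2}$. The pure exponential has no cut, and for it the rate is exact for every $p$.

\begin{theorem}\label{thm:exp}
For every $0<q<1$,
\begin{equation}
\lim_{k\to\infty}\Bigl(\inf_{R\in\mathcal R_k}\ \sup_{n=1,2,\ldots}|q^n-R(n)|\Bigr)^{1/k}=H(q).
\label{eq:exp}
\end{equation}
The same limit holds for the least relative error in approximating $n\mapsto\mathbb E\bigl(1/(X+1)\bigr)$, where $X$ is binomial with parameters $n$ and $p=1-q$.
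\end{theorem}

\begin{proof}
The function $q^x$ is admissible, so Lemmas~\ref{lem:lower} and~\ref{lem:upper} give \eqref{eq:exp}. The shifted moment equals $(1-q^{n+1})/((n+1)p)$, see~\cite{Chao}, and $p\le1-q^{n+1}\le1$. Hence relative approximation of this moment and absolute approximation of $q^n$ convert into each other, at the cost of one degree and a constant factor in the error.
\end{proof}

By Lemma~\ref{lem:H}, approximation on the integers is exponentially better than on the half-line for every $q$. The ratio $H_1/H(q)$ is unbounded. Indeed, the left side of \eqref{eq:H} equals $(1+O(q))H/(q-H)$ as $q\to0$, so $H(q)\sim q/3$.

Theorem~\ref{thm:exp} also rules out faster than geometric convergence for $f_r$, whatever the value of $p$.

\begin{corollary}
Let $r$ be a positive integer and $0<p<1$, and let $j$ be a positive integer with $q^{1/j}\ge1/4$. Then
\[
H(q)^{r+1}\le\liminf_{k\to\infty}\rho_k^{1/k}\le\limsup_{k\to\infty}\rho_k^{1/k}\le H(q^{1/j})<H_1.
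\]
\end{corollary}

\begin{proof}
The function $\tilde f(x/j)$ belongs to $\mathcal A_{q^{1/j}}$ and is admissible for that parameter. Its values at the positive integers include those of $\tilde f$. So Lemma~\ref{lem:upper} and \eqref{eq:R} give the upper bound.

For the lower bound, the identity $\binom ni-\binom{n-1}i=\frac in\binom ni$ yields
\[
n\bigl(f_r(n)-qf_r(n-1)\bigr)=f_{r-1}(n),\qquad f_0(n)=1-q^n.
\]
Iterating, we get $1-q^n=\sum_{i=0}^rc_i(n)f_r(n-i)$ for $n>r$, with polynomials $c_i$ of degree at most $r$. Replace $f_r$ in this sum by an approximant from $\mathcal R_k$ with relative error $\varepsilon$. The result lies in $\mathcal R_{(r+1)k+r}$. Since $f_r(n)=O(n^{-r})$, it differs from $1-q^n$ by $O(\varepsilon)$, uniformly for $n>r$. By Lemma~\ref{lem:repair}, $E_{(r+1)k+2r}(q^x)=O(\rho_k)$, and \eqref{eq:exp} finishes the proof.
\end{proof}

Numerically, the condition $H(q)<q^2$ of Theorem~\ref{thm:bin} holds up to $p\approx0.752$. Beyond that value the curve $\gamma_3$ meets the cut of $u$ and $v$, and we have not determined the exact rate for $f_r$.

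\end{document}
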